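\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\d{\,\mathrm{d}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\begin{document}

\title{Sharp thresholds and lifetime of consensus in the linear model\\ with anticipation and random delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the linear consensus model with anticipation for $N$ agents with equal, all-to-all weights. Every ordered pair of agents has its own delay, drawn independently from a compactly supported density. We assume that the mean-field limit is stable, and our results hold with probability tending to one as $N\to\infty$. The critical value of the mean anticipation horizon is $1$ for transmission-type delay and $\pi/4$ for reaction-type delay. Below it, solutions with $C^2$ initial data reach consensus exponentially fast, uniformly in $N$. Above it, they approach consensus exponentially fast for a long time, after which those with typical constant initial data diverge. We determine this lifetime to leading order, with its constant, and the growth that follows. For transmission-type delay the lifetime is proportional to $N^2$. For reaction-type delay it is proportional to $N^2$ if the mean horizon lies strictly between $\pi/4$ and $1$, and to $N$ if it exceeds $1$.
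\end{abstract}

\textbf{2020 MR Subject Classification}: 34K40, 34K20, 93D50, 60F10.

\section{Introduction}

This paper concerns a group of $N$ agents with opinions $x_i(t)\in\R$, $i\in[N]:=\{1,\dots,N\}$, who try to agree on the basis of outdated information. (Vector opinions decouple into their coordinates.) What agent $i$ knows about agent $j$ is $\tau_{ij}>0$ time units old. The agent compensates by extrapolating over a horizon $a_{ij}=a(\tau_{ij})\ge0$, that is, it replaces a signal $y$ by
\[
 P_{ij}y(t):=y(t-\tau_{ij})+a_{ij}\,\dot y(t-\tau_{ij}).
\]
Following Haskovec \cite{Has}, we distinguish two systems.
\begin{itemize}
\item \textbf{Transmission-type delay.} Each agent knows its own current opinion:
\begin{equation}\label{T}
 \dot x_i=\frac1{N-1}\sum_{j\ne i}\bigl(P_{ij}x_j-x_i\bigr),\qquad i\in[N].
\end{equation}
\item \textbf{Reaction-type delay.} The lag affects the whole difference of opinions:
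\begin{equation}\label{R}
 \dot x_i=\frac1{N-1}\sum_{j\ne i}P_{ij}(x_j-x_i),\qquad i\in[N].
\end{equation}
\end{itemize}
Both are systems of neutral type. We ask how much anticipation a large group can use against its delays without losing consensus.

Without anticipation, delayed consensus models of Hegselmann--Krause type \cite{HK} have a large literature. Bounded transmission delays are harmless even when they depend on the pair \cite{HRC,PC}, whereas reaction delays must be small \cite{OM,CHP}. Anticipation without delay was studied by Shu and Tadmor \cite{ST}. The work closest to ours is \cite{Has}, where all pairs share one delay $\tau$, the horizon is $\lambda\tau$, and the weights are more general. It gives the sufficient conditions $\lambda\tau\le1$ for transmission, under an additional hypothesis on the solution, and $(1+\lambda)\tau<1/2$ for reaction. It also observes that real delays may differ between pairs and may be random. A common delay allows one to diagonalize the system, as is done for proportional-derivative protocols in control theory \cite{Ma}. Pair-dependent delays do not.

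We treat independent random delays. The usual approach would be to average over them and study a mean-field equation with distributed delay, cf.\ \cite{OS}. In that equation a suitable horizon can cancel arbitrarily long delays exactly. We show that, when the mean-field equation is stable, it correctly predicts the fate of a large finite group if the mean horizon is below a threshold, and fails above it. The threshold is $1$ for \eqref{T} and $\pi/4$ for \eqref{R}, whatever the shape of the delay distribution. Above it, consensus is metastable, and we compute its lifetime. The constant $\pi/4$ arises from the geometry of the network modes. It is unrelated to the critical delay $\pi/4$ of two agents without anticipation.

The qualitative mechanism is classical. Neutral equations with incommensurate delays can have unstable roots of very high frequency, as described by the Hale--Silkowski theory \cite{AH}, \cite[Chapter 9]{HVL}. For this reason a quadrature of a distributed delay may destabilize a control loop \cite{EDR}. That theory leads to a maximization over one phase per delay, and it does not tell when the instability appears in a solution. Here we evaluate the maximum for networks of growing size and find the time at which the solutions feel it.

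Section \ref{sec:main} states the results. Section \ref{sec:mf} discusses the mean-field limit and reduces the problem to high frequencies. Section \ref{sec:cons} proves consensus below the thresholds. Sections \ref{sec:meta} and \ref{sec:loss} give matching upper and lower bounds on the solutions above the thresholds.

\section{Assumptions and main results}\label{sec:main}

Throughout, the delays $\tau_{ij}$, $i\ne j$, are independent copies of a random variable $\tau$ with a density $p$ on $[0,\bar\tau]$. They do not change in time, and $\tau_{ij}$ is independent of $\tau_{ji}$. The function $a:[0,\bar\tau]\to[0,\infty)$ is continuous; the choice in \cite{Has} is $a(\tau)=\lambda\tau$. Neither $p$ nor $a$ depends on $N$. The \emph{mean horizon} is
\[
 \bar a:=\E\,a(\tau).
\]
We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''. Constants $C,c>0$ never depend on $N$.

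The initial data are $x_i^0\in C^2([-\bar\tau,0])$, with $\|x^0\|:=\max_i\|x_i^0\|_{C^2}$. The method of steps gives a unique continuous, piecewise $C^1$ solution of at most exponential growth \cite[Chapter 9]{HVL}. We measure disagreement by
\[
 d_x(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad
 D(t):=\max_{i,j}\ \max_{t',t''\in[t-\bar\tau,t]}|x_i(t')-x_j(t'')|.
\]
Let $K(s):=\E\bigl[(1+a(\tau)s)e^{-s\tau}\bigr]$, and define the entire function
\[
 \chi(s):=\frac{s+1-K(s)}{s}\quad\text{for \eqref{T}},\qquad \chi(s):=s+K(s)\quad\text{for \eqref{R}}.
\]
\emph{Mean-field stability} is the condition
\begin{equation}\label{MF}
 \chi(s)\ne0\qquad\text{for }\re s\ge0 .
\end{equation}

Let $I_0(y)=\frac1{2\pi}\int_0^{2\pi}e^{y\cos\phi}\d\phi$ be the modified Bessel function. We put
\[
 w_\sigma(\tau):=a(\tau)e^{-\sigma\tau},\qquad m(\sigma):=\E\,w_\sigma(\tau),\qquad
 \Lambda_\sigma(y):=\E\log I_0\bigl(y\,w_\sigma(\tau)\bigr),
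\]
and
\begin{equation}\label{J}
 J(\sigma):=\sup_{\theta\ge0}\bigl[\theta-\Lambda_\sigma(\theta)\bigr].
\end{equation}

\begin{definition}\label{def}
The system \emph{reaches consensus uniformly} if there are $C,\kappa>0$ such that w.h.p., for all initial data and all $t\ge0$,
\begin{equation}\label{decay}
 D(t)\le Ce^{-\kappa t}\|x^0\|.
\end{equation}
It \emph{diverges} if w.h.p.\ $d_x$ is unbounded for Lebesgue almost every constant initial datum $x^0\in\R^N$.

Given a scale $n=n(N)$ and a function $S:[0,\infty)\to(0,\infty]$, set
\[
 u_*:=\inf_{\sigma>0}\frac{2S(\sigma)}{\sigma},\qquad \Phi(u):=\sup_{\sigma\ge0}\bigl[\sigma u-2S(\sigma)\bigr].
\]
The system is \emph{metastable with scale $n$ and rate $S$} if $0<u_*<\infty$ and the following hold.
\begin{itemize}
\item[(a)] For each $u\in(0,u_*)$ there are $C,\kappa>0$ such that w.h.p.\ \eqref{decay} holds for all initial data and all $t\in[0,un]$.
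\item[(b)] Let the initial opinions be constant in time, independent of each other and of the delays, with a fixed bounded density of compact support. Then for each $u>u_*$,
\[
 \frac1n\log D(un)\to\Phi(u)>0\qquad\text{in probability}.
\]
\end{itemize}
\end{definition}

Thus $u_*n$ is the lifetime of consensus.

\subsection{Transmission-type delay}

\begin{theorem}\label{thm:T}
Under the above assumptions on the delays and horizons, the system \eqref{T} has the following properties.
\begin{itemize}
\item[(i)] If $\bar a<1$ and \eqref{MF} holds, it reaches consensus uniformly.
\item[(ii)] If $\bar a>1$, it diverges.
\item[(iii)] If $\bar a>1$ and \eqref{MF} holds, it is metastable with scale $N^2$ and rate $J$.
\end{itemize}
\end{theorem}

So the bound on $\lambda\tau$ in \cite{Has} becomes a bound on $\lambda\E\tau$. If it is violated but \eqref{MF} holds, the group shows no sign of this for a time proportional to the number of its links.

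\subsection{Reaction-type delay}

Here a second rate appears. For $v,v'\in\C$ let
\[
 g(v,v'):=-v'\quad\text{for \eqref{T}},\qquad g(v,v'):=v-v'\quad\text{for \eqref{R}}.
\]
With $\mu$ ranging over the compactly supported probability measures on $\C$ other than the Dirac mass at $0$, define
\begin{equation}\label{H}
 j_\sigma(v,\mu):=\sup_{\theta\ge0}\Bigl[\theta|v|-\int\Lambda_\sigma\bigl(\theta|g(v,v')|\bigr)\d\mu(v')\Bigr],\qquad
 H(\sigma):=\inf_{\mu}\int j_\sigma(v,\mu)\d\mu(v).
\end{equation}

\begin{theorem}\label{thm:R}
Under the above assumptions on the delays and horizons, the system \eqref{R} has the following properties.
\begin{itemize}
\item[(i)] If $\bar a<\pi/4$ and \eqref{MF} holds, it reaches consensus uniformly.
\item[(ii)] If $\bar a>\pi/4$, it diverges.
\item[(iii)] Let \eqref{MF} hold. If $\pi/4<\bar a<1$, it is metastable with scale $N^2$ and rate $H$. If $\bar a>1$, it is metastable with scale $N$ and rate $J$.
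\end{itemize}
\end{theorem}

The two scales correspond to two kinds of resonance. For $\bar a>1$ a single agent can excite itself through its own $N-1$ delays. For $\pi/4<\bar a<1$ this is impossible, and a resonance has to involve a positive fraction of the group. The measure $\mu$ in \eqref{H} is the distribution of the complex amplitudes of the agents.

We do not treat the threshold values themselves, nor the lifetime for \eqref{R} at $\bar a=1$. Condition \eqref{MF} is necessary for (i), up to zeros on the imaginary axis; see Remark \ref{rem:MF}.

\section{The simplified case -- infinitely many agents}\label{sec:mf}

Averaging over the delays replaces each $P_{ij}$ by the operator with symbol $K$. For \eqref{T} the mean opinion then has characteristic function $s\chi(s)$, and the deviations from the mean have $s+1$. For \eqref{R} the two functions are $s$ and $\chi(s)$. This explains \eqref{MF}.

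\subsection{Examples}

\emph{Moderate anticipation.} If $\E\,a(\tau)^2<1$, then $|K(s)|^2\le\E|1+a(\tau)s|^2<|1+s|^2$ for $\re s\ge0$, $s\neq0$. For \eqref{T} we also have $\chi(0)=1+\E\tau-\bar a>0$. Hence \eqref{T} reaches consensus uniformly, however long the delays are.

\emph{Exact cancellation.} Let $p$ be continuous and positive on $[0,\bar\tau]$, and let $a(t):=\Prob(\tau>t)/p(t)$. For the uniform density this is $a(t)=\bar\tau-t$. Integration by parts gives $K\equiv1$ and $\bar a=\E\tau$. The mean-field equations are then those of the model without delay, so \eqref{MF} holds. By our theorems, if $\E\tau>1$ the finite group nevertheless diverges, after a time of order $N^2$ for \eqref{T} and of order $N$ for \eqref{R}.

\emph{A small spread of reaction delays.} For $0\le a<1$, the zeros of $s+(1+as)e^{-s\tau}$ in $\re s\ge0$ satisfy $|s|\le1/(1-a)$. There are none for $\tau=0$, and the first imaginary zero occurs at $\tau=\sqrt{1-a^2}\,(\pi/2+\arcsin a)$. For $a=0.9$ this value exceeds $1.17$. Now take $a(\tau)=\tau$. If all delays equal $0.9$, diagonalization shows that \eqref{R} reaches consensus for all large $N$. If instead they have a density supported close enough to $0.9$, then \eqref{MF} still holds, but the system diverges because $0.9>\pi/4$.

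\subsection{Reduction to high frequencies}

We write $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the norms on $\C^N$ and the induced operator norms. Let $\one:=(1,\dots,1)^T$, and let $\Pi$ be the orthogonal projection onto $\one^\perp$. The characteristic matrix $\Delta(s)$ and its principal part $M(s)$ are given by
\begin{align}
 (\Delta(s)v)_i&=(s+\iota)v_i+\frac1{N-1}\sum_{j\ne i}(1+a_{ij}s)e^{-s\tau_{ij}}g(v_i,v_j),\notag\\
 (M(s)v)_i&=v_i+\frac1{N-1}\sum_{j\ne i}a_{ij}e^{-s\tau_{ij}}g(v_i,v_j),\label{M}
\end{align}
where $\iota=1$ for \eqref{T} and $\iota=0$ for \eqref{R}. In both cases $\Delta(0)=\frac N{N-1}\Pi$. On $\re s\ge-1$ and in both norms, $M$ is bounded and Lipschitz uniformly in $N$, and
\begin{equation}\label{DM}
 \|\Delta(s)-sM(s)\|\le C.
\end{equation}
We call $s$ \emph{$\delta$-resonant} if $\|M(s)v\|_\infty<\delta$ for some $v$ with $\|v\|_\infty=1$. Otherwise $\|M(s)^{-1}\|_\infty\le1/\delta$.

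We use Rouch\'e's theorem in matrix form. If $A,B$ are holomorphic near a closed disc and $\|A^{-1}\|\,\|B-A\|<1$ on its boundary, then $\det A$ and $\det B$ have equally many zeros inside. This follows from the argument principle along the segment from $A$ to $B$.

\begin{lemma}\label{lem:lln}
Let $y_{ij}(z)$ be independent random functions on a fixed compact subset of $\C$, uniformly bounded and uniformly Lipschitz. Let $Y_{ij}:=(y_{ij}-\E y_{ij})/(N-1)$. Then $\sup_z(\|Y(z)\|_2+\|Y(z)\one\|_\infty)\to0$ in probability.
\end{lemma}

\begin{proof}
By the Lipschitz bound it suffices to consider a fixed $z$. Hoeffding's inequality gives $\Prob(|v^TYv'|>\eps)\le4e^{-c\eps^2N^2}$ for Euclidean unit vectors $v,v'$, and $\Prob(|(Y\one)_i|>\eps)\le4e^{-c\eps^2N}$. Take union bounds over a $\frac14$-net of the sphere, which has $e^{O(N)}$ points, and over $i$.
\end{proof}

Fix $\Sigma>0$ with $m(\Sigma)<1/5$. By Lemma \ref{lem:lln}, applied to $w_\Sigma(\tau_{ij})$, w.h.p.
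\begin{equation}\label{right}
 \|M(s)-I\|_\infty\le1/2\qquad\text{for all }\re s\ge\Sigma .
\end{equation}
By the Riemann--Lebesgue lemma, $K(s)/s\to0$ as $|s|\to\infty$ in $\re s\ge-1$. So under \eqref{MF} there is $\kappa_0\in(0,1)$ such that $\chi$ has no zeros in $\re s\ge-\kappa_0$.

\begin{lemma}\label{lem:contour}
Assume \eqref{MF}, and fix $\kappa\in(0,\kappa_0]$, $\delta\in(0,1/2]$ and $R\ge1$. There is $C$ such that w.h.p.\ the following holds. Let $\varsigma_k\in[-\kappa,\Sigma]$, $k\in\mathbb Z$, with $\varsigma_k=-\kappa$ for $|k|<R$. Suppose that for $|k|\ge R$ the half-strip
\[
 \Omega_k:=\{\re s\ge\varsigma_k,\ k\le\im s\le k+1\}
\]
contains no $\delta$-resonant point. Then for all initial data and all $t\ge0$,
\[
 D(t)\le C\|x^0\|\sum_{k\in\mathbb Z}\frac{e^{\varsigma_kt}}{1+k^2}.
\]
\end{lemma}

\begin{proof}
Let $\Omega:=\bigcup_{k\in\mathbb Z}\Omega_k$. By \eqref{DM} and \eqref{right} there is a constant $R'$ such that
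\begin{equation}\label{res}
 \|\Delta(s)^{-1}\|_\infty\le C/|s|
\end{equation}
for $s\in\Omega$ with $|s|\ge R'$.

For $|s|\le R'$ we compare with the matrix $\Delta_\infty(s)$ that acts on $\one$ and on $\one^\perp$ by the two mean-field characteristic functions listed above. By Lemma \ref{lem:lln}, $\|\Delta-\Delta_\infty\|_2\to0$ uniformly on this disc, in probability. Likewise the diagonal entries of $\Delta$ converge uniformly to $s+1$ for \eqref{T} and to $\chi(s)$ for \eqref{R}. Hence w.h.p.\ $\|\Delta^{-1}\|_2\le C$ and $|\Delta_{ii}|\ge c$ on $\{\re s\ge-\kappa,\ \kappa\le|s|\le R'\}$. The off-diagonal entries are $O(1/N)$, so on this set
\[
 c|v_i|\le\|\Delta v\|_\infty+CN^{-1/2}\|v\|_2\le C\|\Delta v\|_\infty .
\]
Thus \eqref{res} holds for all $s\in\Omega$ with $|s|\ge\kappa$. By Rouch\'e's theorem, $\det\Delta$ has exactly one zero in $|s|<\kappa$, which is $s=0$. So $\Delta^{-1}$ has a simple pole there, and the range of its residue is $\ker\Delta(0)=\C\one$.

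Extend $x^0$ to $t>0$ by the constant $x(0)$, and let $y$ be $x$ minus this extension. Then $y$ solves the same system with zero history and a forcing term. Each component of the forcing has supremum and total variation at most $C\|x^0\|$, and the forcing equals $-\Delta(0)x(0)$ for $t>\bar\tau$. Therefore the Laplace transform of $y$ is
\begin{equation}\label{lap}
 \hat y(s)=\frac{\Delta(s)^{-1}\beta(s)}{s}=-\frac{x(0)}s+\Delta(s)^{-1}\,\frac{\beta(s)+\Delta(s)x(0)}s,
\end{equation}
where $\beta$ is entire, $\beta(0)=-\Delta(0)x(0)$, and $\|\beta\|_\infty\le C\|x^0\|$ on $\re s\ge-1$. The last fraction in \eqref{lap} is entire. So the only singularity of $\hat y$ in $\Omega$ is an at most simple pole at $0$, with residue $x_\infty\one-x(0)$ for some number $x_\infty$. Moreover $\|\hat y(s)\|_\infty\le C\|x^0\||s|^{-2}$ for $s\in\Omega$, $|s|\ge\kappa$. Moving the inversion contour to the left gives
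\[
 x(t)-x_\infty\one=\frac1{2\pi\ii}\int_{\partial\Omega}e^{st}\hat y(s)\d s,\qquad t\ge0 .
\]
The contour consists of unit vertical segments at $\re s=\varsigma_k$, joined by horizontal segments of bounded length. Estimating each horizontal segment at its right endpoint yields the claim.
\end{proof}

\begin{remark}\label{rem:MF}
If $\chi$ has a zero with positive real part, the same comparison with $\Delta_\infty$ shows that w.h.p.\ $\det\Delta$ has one too. The system then has exponentially growing solutions, whatever the value of $\bar a$.
\end{remark}

\section{Asymptotic consensus -- proof of Theorems \ref{thm:T}(i) and \ref{thm:R}(i)}\label{sec:cons}

The constant $\pi/4$ comes from the following geometric lemma. The uniform measure on the unit circle shows that it is sharp.

\begin{lemma}\label{lem:geom}
Let $\mu$ be a compactly supported probability measure on $\C$, other than the Dirac mass at $0$. If $\int|v-v'|\d\mu(v')\ge\rho|v|$ for all $v\in\operatorname{supp}\mu$, then $\rho\le4/\pi$.
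\end{lemma}

After an inversion, this is the bound on the planar star Steiner ratio conjectured by Fekete and Meijer \cite{FM}. The bound $1.3631$ of Dumitrescu, T\'oth and Xu \cite{DTX} would give Theorem \ref{thm:R}(i) for $\bar a<0.733$. We need the exact constant and therefore include a proof. It uses two classical tools for sums of distances, namely positive definiteness on the circle and Crofton's formula; cf.\ \cite{FT,AS}.

\begin{proof}
Write $r=|v|$, $r'=|v'|$, $f_\nu(v):=\int|v-v'|\d\nu(v')$ and $\nu(r):=\int r\d\nu$. Apart from $\mu$ and $\rho$, which will be redefined, all notation is local to this proof.

\emph{Step 1: a minimal counterexample.} For a finite set $X\subset\C\setminus\{0\}$, the minimax theorem for the matrix $|v-v'|/r'$ gives
\[
 \rho(X):=\max_\nu\min_{v\in X}\frac{f_\nu(v)}{\nu(r)}=\min_\omega\max_{v\in X}\frac{f_\omega(v)}{r},
\]
where $\nu,\omega$ are probability measures on $X$. Let $X^*$ be the image of $X$ under $v\mapsto1/v$. If $\nu$ is the image of $r\omega/\omega(r)$ under this map, then $f_\nu(1/v)/\nu(r)=f_\omega(v)/|v|$. Hence
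\begin{equation}\label{inv}
 f_\omega\ge\rho r\ \text{ on }\operatorname{supp}\omega\quad\Longrightarrow\quad\rho\bigl((\operatorname{supp}\omega)^*\bigr)\ge\rho .
\end{equation}
Suppose the lemma fails for $\mu$. Then $\mu$ is not a Dirac mass, so $f_\mu$, and hence $f_\mu-\frac4\pi r$, has a positive lower bound on the support. This survives a fine discretization that avoids $0$. By \eqref{inv} there is a finite $X$ with $\rho(X)>4/\pi$.

Choose such an $X$ of least cardinality, put $\rho:=\rho(X)$, and let $\nu,\omega$ be optimal. By minimality $\nu$ has full support, so complementary slackness gives $f_\omega=\rho r$ on $X$. By \eqref{inv} and minimality $\omega$ has full support as well. Therefore
\begin{equation}\label{pair}
 f_\omega=\rho r,\qquad f_\nu=\rho\,\nu(r)\qquad\text{on }X.
\end{equation}
Set $\eta:=\omega-\nu$ and $E:=-\int f_\eta\d\eta=\rho(\nu(r)-\omega(r))$. From now on $\mu:=\frac35\nu+\frac25\omega$, and $\langle\cdot\rangle$ denotes integration against $\mu\otimes\mu$. By \eqref{pair},
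\begin{equation}\label{fmu}
 f_\mu=0.6\,\rho\,\mu(r)+0.4\,\rho r+0.24\,E\qquad\text{on }X .
\end{equation}

\emph{Step 2: a Poincar\'e inequality.} We claim that for every pointwise nonnegative, positive semidefinite kernel $k$ on $X$,
\begin{equation}\label{poinc}
 \rho^2\Bigl\langle k\,\frac{(r-r')^2}{|v-v'|}\Bigr\rangle\le E\,\langle k\rangle ,
\end{equation}
where the quotient is zero on the diagonal. For each line $\ell$ let $h_\ell$ be the indicator of one of its sides. With the invariant measure on lines suitably normalized, Crofton's formula reads $|v-v'|=\int(h_\ell(v)-h_\ell(v'))^2\d\ell$. Since $\eta$ has mass zero, we get $E=2\int\eta(h_\ell)^2\d\ell$ and
\[
 \rho(r-r')=f_\eta(v)-f_\eta(v')=-2\int(h_\ell(v)-h_\ell(v'))\,\eta(h_\ell)\d\ell .
\]
The Cauchy--Schwarz inequality on the lines separating $v$ from $v'$ gives
\[
 \rho^2\frac{(r-r')^2}{|v-v'|}\le4\int(h_\ell(v)-h_\ell(v'))^2\,\eta(h_\ell)^2\d\ell .
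\]
With $e_\ell:=2h_\ell-1$ we have $2(h_\ell(v)-h_\ell(v'))^2=1-e_\ell(v)e_\ell(v')$, and $\langle k\,e_\ell(v)e_\ell(v')\rangle\ge0$. This proves \eqref{poinc}.

\emph{Step 3: the mean angular distance is small.} Define
\[
 \alpha:=\frac{|v-v'|}{\sqrt{rr'}},\qquad \beta:=\frac{|r-r'|}{\sqrt{rr'}},\qquad
 \gamma:=\Bigl|\frac vr-\frac{v'}{r'}\Bigr|,\qquad q:=\frac{r+r'}{2\sqrt{rr'}}.
\]
Then $\alpha^2=\beta^2+\gamma^2$, $q^2=1+\beta^2/4$ and $\gamma\le2$, whence $\gamma q\le\alpha\le2q$. Since $f_\omega$ is $1$-Lipschitz, \eqref{pair} gives $\beta\le\frac\pi4\alpha$. So $\gamma\ge\alpha\sqrt{1-\pi^2/16}$, and
\begin{equation}\label{cone}
 \frac1{\alpha+\gamma}\le\frac{0.618}{\alpha},\qquad\alpha\le3.24 .
\end{equation}
If $\phi$ is the angle between $v$ and $v'$, then $\frac4\pi-\gamma=\frac8\pi\sum_{l\ge1}\frac{\cos l\phi}{4l^2-1}$. Thus $\frac4\pi-\gamma$ is positive semidefinite, and so is the nonnegative kernel $1-\gamma/\pi$. From $\alpha+\gamma\ge\gamma(q+1)$ and \eqref{cone} we obtain
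\[
 \alpha-\gamma-\frac4\pi(q-1)=\frac{\beta^2}{\alpha+\gamma}-\frac{\beta^2}{\pi(q+1)}
 \le0.618\Bigl(1-\frac\gamma\pi\Bigr)\frac{\beta^2}\alpha .
\]
Integrate \eqref{fmu} against $\mu$, and use $\rho>4/\pi$, $\langle\sqrt{rr'}(\frac4\pi-\gamma)\rangle\ge0$ and \eqref{poinc}:
\[
 0.24\,E=\bigl\langle\sqrt{rr'}(\alpha-\rho q)\bigr\rangle
 <\Bigl\langle\sqrt{rr'}\Bigl(\alpha-\gamma-\frac4\pi(q-1)\Bigr)\Bigr\rangle
 \le\frac{0.618}{\rho^2}\,E\Bigl(1-\frac{\langle\gamma\rangle}\pi\Bigr).
\]
Hence $E>0$. Since $0.24\rho^2>0.389$, it follows that $\langle\gamma\rangle<1.17$.

\emph{Step 4: the mean angular distance is large.} Divide \eqref{fmu} by $r$, integrate against $\mu$ and symmetrize. As $\mu(r)\mu(1/r)=1+\langle\beta^2\rangle/2$, this gives
\[
 \langle q\alpha\rangle=\rho+0.3\,\rho\langle\beta^2\rangle+0.24\,E\,\mu(1/r).
\]
By \eqref{poinc} with $k=(rr')^{-1/2}$ we have $\rho^2\langle\beta^2/\alpha\rangle\le E\,\mu(r^{-1/2})^2\le E\,\mu(1/r)$. Also $q\alpha-\gamma=\frac{\alpha\beta^2}{4(q+1)}+\frac{\beta^2}{\alpha+\gamma}$. With \eqref{cone} we conclude that
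\[
 \rho\le\langle\gamma\rangle+\langle\beta^2G\rangle,\qquad G:=\frac{\alpha}{4(q+1)}+\frac{0.23}\alpha-0.38 .
\]
We bound $\beta^2G$ using $\beta\le\alpha$ and $q\ge\max\{1,\alpha/2\}$.
\begin{itemize}
\item For $\alpha\le1$ we have $\beta^2G\le\max\{0,\,0.23\alpha-0.255\alpha^2\}<0.06$.
\item For $1\le\alpha\le2$ we have $G\le\alpha/8+0.23/\alpha-0.38$. This function is convex and negative at both endpoints.
\item For $2\le\alpha\le3.24$ we have $G\le\alpha/(2\alpha+4)+0.23/\alpha-0.38$. This function is increasing and is below $0.001$ at $3.24$, so $\beta^2G<0.06$.
\end{itemize}
Hence $\langle\gamma\rangle\ge\rho-0.06>1.21$, which contradicts Step 3.
\end{proof}

Next we show that a resonance involves many agents unless a diagonal entry of $M$ is small. Let $V_\delta$ be a fixed finite $\delta$-net of the closed unit disc. For $v\in\C^N$ let $\mu_v$ be the empirical measure of its entries.

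\begin{lemma}\label{lem:spread}
For each $\delta_0>0$ there is $c_0>0$ such that the following holds for all small $\delta$. Let $\re s\ge-1$, let $s$ be $\delta$-resonant, and let $\min_i|M_{ii}(s)|\ge\delta_0$. Then there is $v\in V_\delta^N$ with $\|M(s)v\|_\infty\le C\delta$, where $C$ does not depend on $\delta$, such that $\mu_v$ lies in the weakly compact set
\[
 \mathcal K:=\Bigl\{\text{probability measures $\mu$ on the closed unit disc with }\int|v|\d\mu\ge c_0\Bigr\}.
\]
\end{lemma}

\begin{proof}
Take $v$ from the definition of resonance and $i$ with $|v_i|=1$. The off-diagonal entries of $M$ are $O(1/N)$, so $\delta_0\le\delta+\frac CN\sum_j|v_j|$. Now round the entries of $v$ to $V_\delta$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:T}(i) and \ref{thm:R}(i)]
Choose $\kappa\in(0,\kappa_0]$ such that $m:=m(-\kappa)$ is still below the threshold, and write $w_{ij}:=w_{-\kappa}(\tau_{ij})$. By Lemma \ref{lem:lln}, w.h.p.\ $|M_{ii}(s)|\ge\delta_0:=(1-m)/2$ for all $i$ and all $\re s\ge-\kappa$. The functional
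\[
 \Psi(\mu):=\int\Bigl(|v|-m\int|g(v,v')|\d\mu(v')\Bigr)_+\d\mu(v)
\]
is weakly continuous. It is positive on $\mathcal K$: for \eqref{T} it is at least $(1-m)c_0$, and for \eqref{R} its vanishing would contradict Lemma \ref{lem:geom}. So $\min_{\mathcal K}\Psi>0$.

Fix a small $\delta$. There are $e^{O(N)}$ pairs $(v,A)$ with $v\in V_\delta^N$ and $A\subset[N]$. By Hoeffding's inequality, w.h.p.\ all of them satisfy
\[
 \frac1{N(N-1)}\sum_{i\in A}\sum_{j\ne i}(w_{ij}-m)|g(v_i,v_j)|\le\delta .
\]
Suppose that some $s$ with $\re s\ge-\kappa$ is $\delta$-resonant, and take $v$ from Lemma \ref{lem:spread}. Then $|v_i|\le C\delta+\frac1{N-1}\sum_{j\ne i}w_{ij}|g(v_i,v_j)|$ for every $i$. Summing over the $i$ at which the integrand of $\Psi(\mu_v)$ is positive gives $\Psi(\mu_v)\le(C+1)\delta+O(1/N)$. This is impossible for small $\delta$ and large $N$. So Lemma \ref{lem:contour} applies with $\varsigma_k\equiv-\kappa$.
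\end{proof}

\section{Metastable consensus -- upper bounds in Theorems \ref{thm:T}(iii) and \ref{thm:R}(iii)}\label{sec:meta}

In this section $(n,S)$ is the scale and rate in any of the three cases of part (iii). The function $\Lambda_\sigma$ is convex, increasing and $m(\sigma)$-Lipschitz on $[0,\infty)$. It satisfies $\Lambda_\sigma(y)\le Cy^2$, and $\Lambda_\sigma(y)/y\to m(\sigma)$ as $y\to\infty$. Moreover $y\mapsto\Lambda_\sigma(\sqrt y)$ is concave, because $I_0(y)=\prod_l(1+y^2/y_l^2)$ with $y_l>0$.

\begin{lemma}\label{lem:rate}
We have $0<u_*<\infty$. Furthermore $\Phi(u)<0$ for $0<u<u_*$, and $\Phi(u)>0$ for $u>u_*$. For \eqref{T}, the function $H$ in \eqref{H} satisfies $H\ge J$.
\end{lemma}

\begin{proof}
Both $J$ and $H$ are nondecreasing. Clearly $J(0)>0$, and $J(\sigma)$ is finite if $m(\sigma)>1$ and infinite if $m(\sigma)<1$.

Consider $H$ for \eqref{R} with $\pi/4<\bar a<1$. The uniform measure on the unit circle shows that $H(\sigma)<\infty$ if $m(\sigma)>\pi/4$. Let $\int j_\sigma\d\mu<\infty$. This integral is invariant under dilations, so we may assume $\max_{\operatorname{supp}\mu}|v|=1$. Finiteness forces $|v|\le m(\sigma)\int|v-v'|\d\mu(v')$ on the support, and thus $1\le m(\sigma)(1+\int|v|\d\mu)$. It follows that $H(\sigma)=\infty$ if $m(\sigma)<1/2$. For $\sigma=0$ it follows that $\int|v|\d\mu\ge1/\bar a-1$, and a small constant $\theta$ in \eqref{H} gives $H(0)>0$.

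So in all cases $S(0)>0$, $S$ is finite for small $\sigma>0$, and $S$ is infinite for large $\sigma$. Hence $0<u_*<\infty$. For $u<u_*$ we have $\sigma u-2S(\sigma)\le-2S(0)(1-u/u_*)$. For $u>u_*$ the positivity of $\Phi$ is immediate.

Finally consider \eqref{T}, and let $q:=\int|v|^2\d\mu$. Use $\theta|v|/q$ in place of $\theta$ in \eqref{H}. By the concavity of $\Lambda_\sigma(\sqrt{\cdot})$,
\[
 \int j_\sigma\d\mu\ge\theta-\iint\Lambda_\sigma\bigl(\theta|v||v'|/q\bigr)\d\mu\d\mu\ge\theta-\Lambda_\sigma(\theta).\qedhere
\]
\end{proof}

It is not enough to locate the first resonance. To get the factor $2$ in $\Phi$ we need to know that resonances are sparse at all higher frequencies too.

\begin{lemma}\label{lem:sparse}
Let $0\le\sigma<\Sigma$ and $0<h<S(\sigma)$. For $\delta,R>0$ let $\mathcal B$ be the set of integers $k$ with $|k|\ge R$ such that
\[
 Q_k:=\{\sigma-\delta\le\re s\le\Sigma,\ k\le\im s\le k+1\}
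\]
contains a $\delta$-resonant point. If $\delta$ is small enough and $R$ is large enough, then w.h.p.\ $\sum_{k\in\mathcal B}k^{-2}\le e^{-2hn}$.
\end{lemma}

\begin{proof}
Fix $h'\in(h,S(\sigma))$. We shall find an event $\mathcal G$, which holds w.h.p.\ and does not depend on $k$, such that for large $N$
\begin{equation}\label{onek}
 \Prob(\mathcal G\cap\{k\in\mathcal B\})\le Ce^{-h'n}\qquad\text{for all }|k|\ge R.
\end{equation}
This suffices. Indeed, w.h.p.\ $\mathcal B$ then contains no $k$ with $|k|\le e^{hn}$. The sum over the remaining $k$ has expectation at most $Ce^{-(h+h')n}$ on $\mathcal G$, and Markov's inequality applies.

\emph{Step 1: an exponential inequality.} For continuous $F$, the Riemann--Lebesgue lemma and trigonometric approximation give $\E F(\tau,e^{-\ii\omega\tau})\to\frac1{2\pi}\int_0^{2\pi}\E F(\tau,e^{\ii\phi})\d\phi$ as $|\omega|\to\infty$. The convergence is uniform on compact families of $F$. In particular,
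\[
 \E\,\frac{\exp\re(\zeta a(\tau)e^{-s\tau})}{I_0(|\zeta|w_\sigma(\tau))}-\E\,\frac{I_0(|\zeta|w_{\re s}(\tau))}{I_0(|\zeta|w_\sigma(\tau))}\to0\qquad\text{as }|\im s|\to\infty,
\]
uniformly for bounded $\zeta$ and $\re s$. Given $\eps,Z>0$, we can therefore choose $\delta$ small and $R$ large so that the first expectation is at most $e^\eps$ for $|\zeta|\le Z$, $s\in Q_k$, $|k|\ge R$. For such $s$, any set $\mathcal E$ of ordered pairs, and deterministic $|\zeta_{ij}|\le Z$, independence and Markov's inequality give
\begin{equation}\label{chern}
 \Prob\Bigl(\sum_{\mathcal E}\re\bigl(\zeta_{ij}a_{ij}e^{-s\tau_{ij}}\bigr)-\sum_{\mathcal E}\log I_0\bigl(|\zeta_{ij}|w_\sigma(\tau_{ij})\bigr)\ge y|\mathcal E|\Bigr)\le e^{-(y-\eps)|\mathcal E|}.
\end{equation}
The second sum does not depend on $s$. We control it once for all frequencies, through the event $\mathcal G$.

\emph{Step 2: the diagonal.} When $n=N^2$, w.h.p.\ $|M_{ii}|\ge\delta_0$ on $\re s\ge-\delta$, for some $\delta_0>0$ and all small $\delta$. Indeed, $M_{ii}=1$ for \eqref{T}, and for \eqref{R} we use $\bar a<1$ and Lemma \ref{lem:lln}. We include this bound in $\mathcal G$.

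When $n=N$, choose $\theta,\eps>0$ with $\theta-\Lambda_\sigma(\theta)\ge h'+4\eps$, and set $\delta_0:=\eps/(2\theta)$. We include in $\mathcal G$ the bounds
\[
 \frac1{N-1}\sum_{j\ne i}\log I_0(\theta w_\sigma(\tau_{ij}))\le\Lambda_\sigma(\theta)+\eps,\qquad i\in[N].
\]
If $|M_{ii}|<\delta_0$ somewhere in $Q_k$, then $\re M_{ii}\le2\delta_0$ at a point of a net of $Q_k$ of bounded cardinality. On $\mathcal G$, the event in \eqref{chern} then occurs at that point, with $\mathcal E$ the $i$-th row, $\zeta_{ij}=-\theta$ and $y=h'+2\eps$. The total probability of this is at most $CNe^{-(h'+\eps)(N-1)}\le Ce^{-h'N}$.

\emph{Step 3: collective resonances.} It remains to treat resonances with $\min_i|M_{ii}|\ge\delta_0$. Let $\mathcal K$ be as in Lemma \ref{lem:spread}. For a continuous complex function $\varphi$ on the unit disc put
\[
 F(\varphi,\mu):=\int\re\bigl(\varphi(v)v\bigr)\d\mu(v)-\iint\Lambda_\sigma\bigl(|\varphi(v)g(v,v')|\bigr)\d\mu(v)\d\mu(v').
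\]
Then $\sup_\varphi F(\varphi,\mu)\ge\int j_\sigma\d\mu$. To see this, take $\varphi=\theta(v)\bar v/|v|$ with a simple function $\theta\ge0$, use monotone convergence, and approximate $\varphi$ in $L^1(\mu)$ by continuous functions.

When $n=N^2$ we have $H\ge S$, so $\sup_\varphi F(\varphi,\mu)>h'':=h'$ on $\mathcal K$. When $n=N$, the choice $\varphi(v)=\theta\bar v$ with small $\theta>0$ gives the same inequality for some $h''>0$. Each $F(\varphi,\cdot)$ is weakly continuous. By compactness there are a new $\eps>0$ and finitely many $\varphi_l$ with $\max_lF(\varphi_l,\mu)\ge h''+4\eps$ on $\mathcal K$.

Now fix $\delta$ small and $R$ large. For $v\in V_\delta^N$ and each $l$ set $\zeta_{ij}:=-\varphi_l(v_i)g(v_i,v_j)$, and let $\mathcal E$ consist of all $N(N-1)$ pairs. We include in $\mathcal G$ the $e^{O(N)}$ inequalities
\[
 \frac1{|\mathcal E|}\sum_{\mathcal E}\log I_0\bigl(|\zeta_{ij}|w_\sigma(\tau_{ij})\bigr)\le\iint\Lambda_\sigma(|\varphi_l\,g|)\d\mu_v\d\mu_v+\eps .
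\]
Each fails with probability at most $e^{-cN^2}$, by Hoeffding's inequality.

Suppose $Q_k$ contains a resonance of the present kind. Lemma \ref{lem:spread} gives $v\in V_\delta^N$ with $\mu_v\in\mathcal K$, and a point $s$ of a $\delta$-net of $Q_k$, such that $\|M(s)v\|_\infty\le C\delta$. For small $\delta$, \eqref{M} yields
\[
 \frac1{|\mathcal E|}\sum_{\mathcal E}\re\bigl(\zeta_{ij}a_{ij}e^{-s\tau_{ij}}\bigr)
 =\frac1N\sum_i\re\bigl[\varphi_l(v_i)\bigl(v_i-(M(s)v)_i\bigr)\bigr]\ge\frac1N\sum_i\re\bigl(\varphi_l(v_i)v_i\bigr)-\eps .
\]
So on $\mathcal G$ the event in \eqref{chern} occurs with $y=h''+2\eps$ for one of $e^{O(N)}$ triples $(s,v,l)$. The probability of this is at most $e^{O(N)-(h''+\eps)N(N-1)}\le e^{-h''N^2}$ for large $N$. Together with Step 2, this proves \eqref{onek}.
\end{proof}

\begin{proof}[Proof of (a) and of the upper bound in (b)]
Fix $u,\eps>0$. Take an integer $L\ge\Sigma u/\eps$ and set $\sigma_l:=l\Sigma/L$. For $0\le l<L$ choose $h_l\in(0,S(\sigma_l))$ with $\sigma_lu-2h_l\le\Phi(u)+\eps$. Lemma \ref{lem:sparse}, with common values $\delta\le1/2$ and $R$, gives sets $\mathcal B_l$. Let $\kappa:=\min\{\delta,\kappa_0\}$. Put $\varsigma_k:=\sigma_{l+1}$ if $l$ is the largest index with $k\in\mathcal B_l$, and $\varsigma_k:=-\kappa$ if there is no such index. In view of \eqref{right}, Lemma \ref{lem:contour} applies. Hence w.h.p., for $0\le t\le un$,
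\[
 D(t)\le C\|x^0\|\Bigl(e^{-\kappa t}+\sum_{l<L}e^{\sigma_{l+1}t-2h_ln}\Bigr)
 \le C\|x^0\|\bigl(e^{-\kappa t}+e^{(\Phi(u)+2\eps)n}\bigr).
\]
For $u>u_*$ this is the upper bound in (b). For $u<u_*$ choose $\eps$ with $\Phi(u)+2\eps<0$. Since $n\ge t/u$, we obtain \eqref{decay} with a possibly smaller $\kappa$.
\end{proof}

\section{Loss of consensus -- end of the proof of Theorems \ref{thm:T} and \ref{thm:R}}\label{sec:loss}

We now produce the resonances that Lemma \ref{lem:sparse} allows. We use Cram\'er's exponential tilting \cite{DZ} of the phases $e^{-\ii\omega\tau_{ij}}$; the function $\log I_0$ enters in the same way in the study of large values of Dirichlet series \cite{GS}. The search over $\omega$ uses the pairwise independence of a random arithmetic progression, as in two-point sampling \cite{CG}.

\begin{lemma}\label{lem:root}
Let $(n,S)$ be $(N^2,J)$ for \eqref{T}, and either $(N^2,H)$ or $(N,J)$ for \eqref{R}. Let $0<\eps<\sigma$ and $S(\sigma)<\infty$. Then w.h.p.\ $\det\Delta$ has a zero $s_0$ with
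\begin{equation}\label{root}
 \re s_0\ge\sigma-\eps,\qquad 1\le|s_0|\le e^{(S(\sigma)+4\eps)n},\qquad \|s_0^{-1}\Delta(s_0)\one-\one\|_2\le\tfrac12\sqrt N .
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma':=\sigma-\eps/2$, $w:=w_{\sigma'}$ and $\Lambda:=\Lambda_{\sigma'}$. If $S=J$, then $m(\sigma')>m(\sigma)\ge1$. So the supremum defining $J(\sigma')\le J(\sigma)$ is attained at some $\theta_0$ with $\Lambda'(\theta_0)=1$.

\emph{Step 1: finitely many amplitudes.} When $n=N^2$, we claim that there are a finitely supported probability measure $\hat\mu$, with masses $p_\alpha>0$ at points $v_\alpha$ not all zero, and numbers $\theta_\alpha\ge0$, such that with $g_{\alpha\beta}:=g(v_\alpha,v_\beta)$
\begin{equation}\label{stat}
 \sum_\beta p_\beta|g_{\alpha\beta}|\Lambda'(\theta_\alpha|g_{\alpha\beta}|)=|v_\alpha|,\qquad
 \sum_\alpha p_\alpha\Bigl[\theta_\alpha|v_\alpha|-\sum_\beta p_\beta\Lambda(\theta_\alpha|g_{\alpha\beta}|)\Bigr]\le S(\sigma)+\eps .
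\end{equation}
For \eqref{T} take masses $1/2$ at $\pm1$ and $\theta_\alpha=\theta_0$.

For \eqref{R} take $\mu$ with $\int j_\sigma\d\mu\le H(\sigma)+\eps/2$. It is not a Dirac mass, so $f_0:=\min_v\int|v-v'|\d\mu(v')>0$. The ratio $\Lambda/\Lambda_\sigma$ is continuous and exceeds $1$ on $(0,\infty)$. Its limits at $0$ and $\infty$ are $\E w^2/\E w_\sigma^2>1$ and $m(\sigma')/m(\sigma)>1$. So $\Lambda\ge(1+\gamma)\Lambda_\sigma$ for some $\gamma>0$. Let $v\mapsto\hat v$ be a rounding to a finite set with error at most $\eta$, and let $\hat\mu$ be the image of $\mu$. By the Lipschitz bound and Jensen's inequality,
\[
 \theta|\hat v|-\int\Lambda(\theta|\hat v-v'|)\d\hat\mu(v')\le j_\sigma(v,\mu)+\bigl[C\eta\theta-\gamma\Lambda_\sigma(\theta f_0)\bigr].
\]
For small $\eta$ the bracket is at most $\eps/2$ and tends to $-\infty$ as $\theta\to\infty$. Thus for each atom $\hat v=v_\alpha$ the left side has a maximizer $\theta_\alpha$. It is a stationary point, even if $\theta_\alpha=0$, because $\Lambda'(0)=0$. This gives the first part of \eqref{stat}, and integration against $\mu$ gives the second.

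\emph{Step 2: tilted phases.} Consider independent pairs $(\tau'_{ij},\xi_{ij})$. Here $\tau'_{ij}$ has density $p$, and given $\tau'_{ij}$ the phase $\xi_{ij}$ has density
\begin{equation}\label{tilt}
 \frac{\exp\re\bigl(\zeta_{ij}w(\tau'_{ij})\xi\bigr)}{I_0\bigl(|\zeta_{ij}|w(\tau'_{ij})\bigr)}
\end{equation}
with respect to the uniform law on $|\xi|=1$. Let $\widetilde M(z;\xi)$ be the matrix \eqref{M} with $a(\tau'_{ij})e^{-z\tau'_{ij}}\xi_{ij}$ in place of $a_{ij}e^{-s\tau_{ij}}$. For $\zeta_{ij}=\zeta$, the mean of this coefficient is the entire function
\[
 b_\zeta(z):=\frac{\bar\zeta}{|\zeta|}\,\E\Bigl[a(\tau)e^{-z\tau}\,\frac{I_0'}{I_0}\bigl(|\zeta|w(\tau)\bigr)\Bigr],\qquad b_0:=0 .
\]
It satisfies $b_\zeta(\sigma')=\Lambda'(|\zeta|)\bar\zeta/|\zeta|$, and $b_\zeta(z)\to0$ as $z\to+\infty$. The mean of the logarithm of \eqref{tilt} is $|\zeta|\Lambda'(|\zeta|)-\Lambda(|\zeta|)$.

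When $n=N$, take $\zeta_{1j}:=-\theta_0$ and $\zeta_{ij}:=0$ for $i\ne1$. Put $\overline M(z):=\operatorname{diag}(1-b_{\theta_0}(z),1,\dots,1)$, which is singular at $z=\sigma'$.

When $n=N^2$, split the agents into groups of sizes $N_\alpha$ with $N_\alpha/N\to p_\alpha$. For $i$ in group $\alpha$ and $j$ in group $\beta$ take $\zeta_{ij}=\zeta_{\alpha\beta}:=-\theta_\alpha g_{\alpha\beta}\bar v_\alpha/|v_\alpha|$, or $0$ if $v_\alpha=0$. For $i$ in group $\alpha$ put
\[
 (\overline M(z)y)_i:=y_i+\sum_\beta\frac{p_\beta}{N_\beta}\,b_{\zeta_{\alpha\beta}}(z)\sum_{j\text{ in group }\beta}g(y_i,y_j).
\]
On vectors that are constant on each group, $\overline M$ acts as a matrix $M_0(z)$ independent of $N$. By \eqref{stat}, $M_0(\sigma')$ annihilates $(v_\alpha)$. On the orthogonal complement, $\overline M$ multiplies group $\alpha$ by a scalar $d_\alpha(z)$ independent of $N$. The entire functions $\det M_0$ and $d_\alpha$ tend to $1$ as $z\to+\infty$, so their zeros are isolated.

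In both cases we thus find a disc $U$ centered at $\sigma'$, of radius less than $\eps/2$, such that $\|\overline M^{-1}\|_2\le C_1$ on $\partial U$, with $C_1\ge1$ independent of $N$. Also $\det\overline M(\sigma')=0$, and the mean of $\widetilde M$ is $\overline M+o(1)$ in $\|\cdot\|_2$, uniformly on $\overline U$.

Given $\tau'=(\tau'_{ij})$, let $\mathcal A$ be the set of phase vectors $\xi$ such that
\[
 \sup_{z\in\overline U}\|\widetilde M(z;\xi)-\overline M(z)\|_2\le\frac1{4C_1}
\]
and the product of the densities \eqref{tilt} is at most $e^{(S(\sigma)+2\eps)n}$. The logarithm of this product has variance $O(n)$ and mean at most $(S(\sigma)+\eps+o(1))n$, by \eqref{stat} or the choice of $\theta_0$. With Lemma \ref{lem:lln}, the tilted probability of $\mathcal A$ therefore tends to one. So w.h.p.\ $\tau'$ is such that its conditional tilted probability is at least $1/2$. For such $\tau'$, the measure $|\mathcal A|$ under independent \emph{uniform} phases satisfies
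\begin{equation}\label{vol}
 |\mathcal A|\ge\tfrac12e^{-(S(\sigma)+2\eps)n}.
\end{equation}

\emph{Step 3: finding the frequency.} Let $Q:=\lceil e^{(S(\sigma)+3\eps)n}\rceil$ and $\omega_k:=N(NQ+k)$ for $1\le k\le Q$. Divide $[0,\infty)$ into cells of length $2\pi/N$. For each pair $(i,j)$ independently, we couple $\tau=\tau_{ij}$ with further variables as follows.

The cell averages of $p$ converge to $p$ in $L^1$. So there is $\tau^\circ$ in the cell of $\tau$, uniformly distributed given the cell, with $\Prob(\tau^\circ\ne\tau)\to0$. Let $\tau'$ be a fresh sample from $p$ conditioned on that cell. Then $\tau'$ has density $p$, and $\phi^\circ:=N\tau^\circ\bmod2\pi$ is uniform and independent of $\tau'$. Write $NQ\phi^\circ=2\pi l+\psi$ with an integer $l$ and $\psi\in[0,2\pi)$. Put $\phi:=(2\pi l+\psi')/(NQ)$, with a fresh uniform $\psi'\in[0,2\pi)$. Then $\tau',\psi,\phi$ are independent, $\psi$ and $\phi$ are uniform, and
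\[
 |e^{-\ii\omega_k\tau^\circ}-\xi^k|\le\frac{2\pi}N,\qquad\text{where }\xi^k:=e^{-\ii(\psi+k\phi)},\quad1\le k\le Q .
\]

Given $(\tau'_{ij})$, the vectors $(\xi^k_{ij})_{i\ne j}$, $1\le k\le Q$, are uniformly distributed and pairwise independent. By Chebyshev's inequality, the probability that none lies in $\mathcal A$ is at most $1/(Q|\mathcal A|)$. By \eqref{vol}, w.h.p.\ one of them does.

By Hoeffding's inequality, w.h.p.\ every row has only $o(N)$ pairs with $\tau^\circ_{ij}\ne\tau_{ij}$. We estimate the off-diagonal part in the Hilbert--Schmidt norm and the diagonal entry by entry. With the uniform continuity of $a$ and \eqref{DM}, this gives
\[
 \max_k\,\sup_{z\in\overline U}\Bigl\|\frac{\Delta(z+\ii\omega_k)}{z+\ii\omega_k}-\widetilde M(z;\xi^k)\Bigr\|_2=o(1).
\]
So w.h.p., for some $k$, the matrix $\Delta(z+\ii\omega_k)/(z+\ii\omega_k)$ is within $1/(2C_1)$ of $\overline M(z)$ on $\overline U$. Rouch\'e's theorem gives a zero $s_0\in U+\ii\omega_k$, which satisfies the first two bounds in \eqref{root}. The third holds for \eqref{R} because $\Delta(s)\one=s\one$, and for \eqref{T} because $\overline M(z)\one=\one$.
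\end{proof}

For $s_0$ as in Lemma \ref{lem:root}, choose $\ell\in\C^N$ with $\|\ell\|_2=1$ and $\ell^T\Delta(s_0)=0$. The last bound in \eqref{root} gives $|\ell^T\one|\le\sqrt N/2$. It therefore implies
\begin{equation}\label{ell}
 \|\Pi\ell\|_2^2\ge3/4,\qquad\Delta(s_0)\one\ne0 .
\end{equation}

\begin{proof}[Proof of Theorems \ref{thm:T}(ii) and \ref{thm:R}(ii)]
For small $\sigma>0$, $m(\sigma)$ still exceeds the threshold. Then $J(\sigma)<\infty$ for \eqref{T}, and the uniform measure on the circle gives $H(\sigma)<\infty$ for \eqref{R}. So Lemma \ref{lem:root} provides w.h.p.\ a zero $s_0$ with $\re s_0>0$.

By \eqref{ell}, almost every $x^0\in\R^N$ satisfies $\ell^T\Delta(0)x^0\ne0$. For such a constant datum, \eqref{lap} reads $\Delta(s)\hat y(s)=-\Delta(0)x^0/s$. Multiplying by $\ell^T$ shows that the meromorphic function $\hat y$ has a pole at $s_0$. Its leading Laurent coefficient lies in $\ker\Delta(s_0)$, so by \eqref{ell} it is not a multiple of $\one$. Hence $\Pi\hat y$ has a pole at $s_0$. If $d_x$ were bounded, then $\Pi y$ would be bounded and $\Pi\hat y$ would be holomorphic in $\re s>0$, a contradiction.
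\end{proof}

\begin{proof}[Proof of the lower bound in (b)]
Let $0<\eps<\sigma$ with $S(\sigma)<\infty$, and take $s_0$ and $\ell$ as above. Write the system as
\[
 \frac{\mathrm d}{\mathrm dt}\Bigl[x(t)+\sum_kA_kx(t-\tau_k)\Bigr]+\sum_kB_kx(t-\tau_k)=0 ,
\]
where $k$ enumerates the pairs, together with one term with $\tau_k=0$, $A_k=0$ in the case of \eqref{T}. Then $\Delta(s)=sI+\sum_k(sA_k+B_k)e^{-s\tau_k}$. We pair the solution with the adjoint mode, as in the standard spectral decomposition \cite{HVL}:
\[
 Z(t):=\ell^T\Bigl[x(t)+\sum_kA_kx(t-\tau_k)-\sum_k(s_0A_k+B_k)\int_{t-\tau_k}^te^{s_0(t-\tau_k-t')}x(t')\d t'\Bigr].
\]
Differentiation and $\ell^T\Delta(s_0)=0$ give $\dot Z=s_0Z$. On a constant history $x^0$, the functional takes the value
\[
 \frac{\ell^T(\Delta(s_0)-\Delta(0))x^0}{s_0}=-\frac N{N-1}\,\frac{\ell^T\Pi x^0}{s_0}.
\]
In particular, it vanishes on constant multiples of $\one$. We may thus subtract $x_1(t)\one$ from the history at time $t$, which gives $|Z(t)|\le C\sqrt N|s_0|D(t)$. Consequently
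\[
 D(t)\ge\frac{c\,|\ell^T\Pi x^0|}{\sqrt N\,|s_0|^2}\,e^{t\re s_0}\qquad\text{for all }t\ge0 .
\]
By \eqref{ell}, some entry of $\Pi\ell$ has modulus at least $1/(2\sqrt N)$. Condition on the delays and on all initial opinions except the corresponding one. Since that opinion has a bounded density, $|\ell^T\Pi x^0|\ge1/N$ with probability $1-O(N^{-1/2})$. With \eqref{root} we conclude that w.h.p.
\[
 \frac1n\log D(un)\ge(\sigma-\eps)u-2S(\sigma)-8\eps-o(1).
\]
For $u>u_*$ the supremum defining $\Phi(u)$ is positive, so it may be taken over $\sigma>0$ with $S(\sigma)<\infty$. Since $\eps$ is arbitrary, this matches the upper bound of Section \ref{sec:meta}. Theorems \ref{thm:T} and \ref{thm:R} are proved.
\end{proof}

\end{document}
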